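# Exact Minimax Regret and Regret Quantiles in Prediction with Limited Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic value of prediction with limited advice, the game in which the player sees the losses of only $M$ of $N$ experts per round. Seldin et al. (2014) bounded the regret over $T$ rounds by $2\sqrt{\frac NM T\ln N}$, and later work found the optimal order. We prove that the minimax regret against an oblivious adversary is
$$\frac{1+o(1)}{2}\sqrt{T\Big(\frac NM+2\ln N\Big)}$$
whenever $M\to\infty$ and $T/(N/M+\ln N)\to\infty$, uniformly over $N\ge M$. The formula describes the entire transition to full information, including the window $M\asymp N/\ln N$, where the cost of finding good experts and the cost of choosing among them add in squares. We also determine every minimax quantile of the regret, for constant and for non-decreasing time-dependent budgets. Both upper bounds come with lower bounds that have the same leading constant.

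## 1. Introduction

We consider two questions about *prediction with limited advice* (Seldin et al., 2014). On each round of this game the player queries $M$ out of $N$ experts, follows one of them, and learns the losses of the queried experts only.

The first question is the exact price of the query limit. Seldin et al. proved the upper bound $2\sqrt{\frac NM T\ln N}$ and the lower bound $0.03\sqrt{\frac NM T}$. Yun et al. (2018) attained the optimal order, $\sqrt{T(N/M+\ln N)}$. We show that for large $M$ and long horizons the minimax regret is asymptotic to
$$\sqrt{\frac{TN}{4M}+\frac{T\ln N}{2}}. \tag{1}$$
The first term under the root pays for searching for a good expert. The second pays for selecting among the candidates found. Adding the regrets of these two tasks, as in a two-layer analysis, loses a factor of up to $\sqrt2$ even if both are solved optimally. Our algorithm avoids this loss by using the fact that an oblivious adversary does not know when the search has succeeded.

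The second question is how much regret must be tolerated at confidence level $1-\alpha$ when the budget $M_t$ depends on time. For non-decreasing budgets we give a closed formula. It shows that the answer is not determined by $\sum_t 1/M_t$, the quantity through which budgets enter the bound of Seldin et al.

Informally, both answers have the same cause. The information that a superior expert can generate before the player is able to exploit it behaves like $\ln N+\frac NM E$, where $E$ is a standard exponential variable.

### 1.1. Related Work

The closest work is the H-INF algorithm of Yun et al. (2018), which is order-optimal and has a two-layer structure. We borrow its idea of placing an aggregation algorithm above bandit algorithms that run on groups of experts. For $M=N$, formula (1) reduces to the classical value $\sqrt{T\ln N/2}$ (Cesa-Bianchi et al., 1997). We know of no published determination of the leading constant through the transition.

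Other work on limited advice changes the model or the class of losses. It covers bandit feedback (Kale, 2014), small loss ranges (Thune & Seldin, 2018), and curved losses (Saad & Blanchard, 2023). Chen et al. (2023) study an interpolation between experts and bandits in which the observed groups are fixed.

Several of our tools are known:

- Our search statistic is the CUSUM of Page (1954), whose role in stochastic search was established by Lai et al. (2011).
- We track it with the sample-and-hold rule for signed updates of Cohen et al. (2012). The distributional identity (12) is their idea.
- Random pools of experts appear in Peng & Zhang (2023). Asi et al. (2026) combine a sampled baseline with random thresholds under full information.
- Our bandit subroutine combines INF (Audibert & Bubeck, 2010) with implicit exploration (Kocák et al., 2014; Neu, 2015).
- The lower bounds start from the planted-arm construction of Auer et al. (2002) and use data processing as in Garivier et al. (2019).

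## 2. Main Results

Section 2.1 defines the game and the algorithm and treats the expected regret. Section 2.2 treats quantiles and time-dependent budgets. The theorems are proved in Section 3, and the supporting lemmas in the appendix.

### 2.1. Expected Regret

The adversary fixes losses $\ell_t^h\in[0,1]$ before play begins. The player knows $T$ and the budgets $M_1,\dots,M_T\in\{1,\dots,N\}$.

> **The Game.** For $t=1,\dots,T$:
> 1. The player selects $\mathcal O_t\subseteq\{1,\dots,N\}$ with $|\mathcal O_t|\le M_t$, and an expert $H_t\in\mathcal O_t$.
> 2. The player incurs $\ell_t^{H_t}$ and observes $\ell_t^h$ for $h\in\mathcal O_t$.

We write
$$\hat R_T=\sum_{t=1}^T\ell_t^{H_t}-\min_h\sum_{t=1}^T\ell_t^h,\qquad R_T=\mathbb E\hat R_T,\qquad M=\min_tM_t,\qquad D=\frac NM+2\ln N .$$

The algorithm is stated for non-decreasing budgets, so that it also serves in Section 2.2. It takes $\delta\in(0,\frac1{10}]$ and splits time into $J$ epochs of $n=T/J$ rounds. Let $u=\frac12\sqrt{DT}$. The *epoch loss* of an expert or a strategy is its total loss in that epoch divided by $u$. The epoch loss of expert $h$ in epoch $j$ is denoted by $y_j(h)$. With $M_{(j)}$ the first budget of epoch $j$, set
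$$\lambda=\frac{\ln N}{D},\qquad \kappa_j=\frac{N}{M_{(j)}D}+5\delta,\qquad d=J^{-1/3},\qquad \rho=J^{-1/4},\qquad m=J^4,\qquad p=J^{10},$$
$$G=\Big\lfloor\frac{(1-2\delta)M}{m+1}\Big\rfloor,\qquad k=\Big\lceil\frac NG\Big\rceil,\qquad m_j=\Big\lfloor\frac{mM_{(j)}}M\Big\rfloor,\qquad r_j=\Big\lceil\frac{(1+\delta)\rho k}{m_j}\Big\rceil .$$

BANDIT is the one-query algorithm of Lemma 7. Hedge with rate $\eta$ multiplies the weight of each option by $e^{-\eta\cdot\text{loss}}$ after every round. *Tuned* Hedge on $K$ options starts from uniform weights and uses $\eta=\sqrt{8\ln K/n}$.

---

**Algorithm 1** Search and selection.

**Input:** $\delta$, $J$, and positive rates $f_j$ and $a_{i,j}$ for $1\le i\le j\le J$.

**Initialization:** Draw $p$ *pilot* experts independently and uniformly. Independently, split all experts uniformly at random into $G$ groups whose sizes differ by at most one. Each group has its own random bits and a *shortlist*, initially containing its lowest-numbered member. Set $S_0(h)=0$ for all $h$.

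**In epoch $j=1,\dots,J$, run the following in parallel.**

1. **Pilot.** Query all pilot experts on every round. Let $\beta_j$ be their smallest epoch loss.

2. **Scouting,** separately in each group.
   - Set $S'_j(h)=S_{j-1}(h)$ if this is positive. Otherwise set $S_j'(h)=-E$ for a fresh standard exponential $E$. Call $h$ *active* if $S'_j(h)>-2f_jd$.
   - If more than $m_jr_j$ experts are active, the group *overflows* and stops scouting for good.
   - Place the active experts in $m_j$ *lanes* of $r_j$ positions each. Cut the epoch into windows of $r_j$ rounds, padding the last window with fictitious zero-loss rounds. For each lane and window, an independent uniform cyclic shift matches positions to rounds. Query each active expert on its matched rounds, and let $\hat y_j(h)$ be $r_j/u$ times the sum of these observations.
   - At the end of the epoch, set $S_j(h)=0$ for inactive $h$. For active $h$, set $S_j(h)=(S_j'(h)+\xi_j(h))^+$, where
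   $$\xi_j(h)=f_j\min\{\beta_j-\hat y_j(h),\,2d\}-\frac{\kappa_jf_j^2}{2J}.$$
   If $S_j(h)>\delta$, add $h$ to the shortlist permanently.

3. **Champions.** Each group runs a fresh copy of BANDIT on its current shortlist. The resulting strategy is the group's *champion*.

4. **Selectors.** Start selector $j$, a copy of Hedge over the $G$ champions with uniform weights. Earlier selectors keep their weights. Selector $i\le j$ uses rate $a_{i,j}D/u$ in this epoch. Its *leader* is the champion with the largest weight at the start of the epoch, with ties broken by index.

5. **Safety net.** Split all experts into $\lfloor\delta M\rfloor$ fixed blocks whose sizes differ by at most one. Run a fresh BANDIT in each block, and combine these with a fresh tuned Hedge.

6. **Master.** Draw $H_t$ from a fresh tuned Hedge over the following *advisers*:
   - each pilot expert, and the safety net;
   - each selector, and each selector conditioned on not choosing its current leader;
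   - each champion that has been a leader of some selector in some epoch up to and including $j$.

---

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C$ with the following property. If $M_t=M\ge C$ for all $t$ and $T\ge CD$, then Algorithm 1, tuned as in Section 3.1, satisfies on every loss sequence*
$$R_T\le\frac{1+\epsilon}2\sqrt{T\Big(\frac NM+2\ln N\Big)}.$$

The matching lower bound does not require $M$ to be large.

**Theorem 2.** *For every $\epsilon>0$ there is a constant $C$ such that, if $M_t=M$ for all $t$, $N\ge C$ and $T\ge CD$, then*
$$\inf\sup R_T\ge\frac{1-\epsilon}2\sqrt{T\Big(\frac NM+2\ln N\Big)} .$$
*Here the infimum ranges over randomized strategies and the supremum over loss sequences.*

For example, if $M\sim cN/\ln N$ and $T/\ln N\to\infty$, the ratio of the minimax regret to its full-information value tends to $\sqrt{1+1/(2c)}$. For long horizons and $N\to\infty$, the query limit is asymptotically free if and only if $M\ln N/N\to\infty$. Some condition on the horizon is necessary, since (1) exceeds $T$ when $T<D/4$.

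### 2.2. Regret Quantiles with Time-Dependent Budgets

For $\alpha\in(0,1)$ define
$$V_\alpha=\max_{0\le t_0\le T}\left\{\sqrt{\frac{\ln(1/\alpha)}2\sum_{t\le t_0}\frac N{M_t}}+\sqrt{\frac{(T-t_0)\ln N}2}\right\}.$$
The time $t_0$ divides the game into a search period and a selection period.

**Theorem 3.** *For every $\alpha\in(0,1)$ and $\epsilon>0$ there is a constant $C$ with the following property. If $C\le M_1\le\dots\le M_T$ and $T\ge CD$, then Algorithm 1, tuned as in Section 3.3, satisfies on every loss sequence*
$$\mathbb P\big(\hat R_T>V_\alpha+\epsilon\sqrt{DT}\big)\le\alpha .$$

**Theorem 4.** *For every $\alpha\in(0,1)$ and $\epsilon>0$ there is a constant $C$ with the following property. If $N\ge C$ and $T\ge CD$, then for arbitrary budgets and every strategy there is a loss sequence with*
$$\mathbb P\big(\hat R_T>V_\alpha-\epsilon\sqrt{DT}\big)>\alpha .$$

For non-decreasing budgets, the minimax $(1-\alpha)$-quantile is therefore $(1+o(1))V_\alpha$, provided that $N/M_1=O(\ln N+\frac1T\sum_tN/M_t)$. For a constant budget it is asymptotic to
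$$\sqrt{\frac T2\Big(\ln N+\frac NM\ln\frac1\alpha\Big)} .$$

To see the effect of the schedule, take $M\sim N\ln(1/\alpha)/\ln N$. The constant budget $M$ gives the quantile $\sqrt{T\ln N}$. A budget of $M/2$ on the first half of the game and $N$ on the second half has asymptotically the same $\sum_t1/M_t$. Its quantile is $\frac{1+\sqrt2}2\sqrt{T\ln N}$.

## 3. Proofs

In the upper bounds we first fix $\delta$. We then take $J$ sufficiently large, and finally take $M$ and $T/D$ sufficiently large. Since $D\ge2\ln M$, the last step also makes $D$ large. Constants in $O(\cdot)$ depend only on $\delta$ unless stated otherwise.

Put $A=\delta^{-2}$. All rates will lie in $[1/A,A]$, and we assume $Ad\le\delta$. Note that $\kappa_j\le3/2$. We may assume that $J$ divides $T$, because playing arbitrarily on fewer than $J$ final rounds has negligible cost.

Both upper bounds follow from the next lemma, which reduces the game to a sequence of real numbers.

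**Lemma 5.** *Fix the losses and run Algorithm 1 with rates in $[1/A,A]$. The budgets are respected. Moreover, there exist*

- *a $\sigma$-field $\mathcal G$ and $\mathcal G$-measurable variables $x_1,\dots,x_J\le d$,*
- *a random epoch $\tau\in\{1,\dots,J,\infty\}$,*
- *an event $\mathcal B$ with $\mathbb P(\mathcal B)=O(J^{-3/2})$, and a variable $\Delta\ge0$ with $\mathbb E\Delta=O(1/J)$,*

*for which the following statements hold.*

*(i) For $0\le i\le J$,*
$$\mathbb P(\tau>i\mid\mathcal G)\le e^{2\delta-Z_i},\qquad\text{where } Z_i=\sum_{l\le i}\Big(f_lx_l-\frac{\kappa_lf_l^2}{2J}\Big).$$

*(ii) Let $\sigma$ be the first epoch $j$ such that, for some $i$ with $\tau<i\le j$,*
$$\sum_{l=i}^j\Big(a_{i,l}x_l-\frac{a_{i,l}^2}{2J}\Big)>\lambda+\delta. \tag{2}$$
*Set $\sigma=J$ if there is no such epoch or if $\mathcal B$ occurs. Then $\hat R_T/u\le\sum_{j\le\sigma}x_j+\Delta$.*

Here $\tau$ is the epoch in which the best expert is shortlisted. After epoch $\sigma$ the player keeps up with that expert. The essential point is that (i) holds conditionally on the *whole* sequence $x_1,\dots,x_J$.

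The lower bounds use the following random losses. Fix gaps $\gamma_t\in[0,\frac14]$ and draw an expert $h^*$ uniformly. Given $h^*$, all losses are independent Bernoulli variables, with mean $\frac12-\gamma_t$ for $h^*$ and mean $\frac12$ for the others. Put
$$\iota_t=-\tfrac12\ln(1-4\gamma_t^2),\qquad L=\ln N,\qquad B=L^{2/3}.$$

**Lemma 6.** *Let $0\le t_0\le t_1\le T$ satisfy $\sum_{t_0<t\le t_1}\iota_t\le L-3B$. For every strategy there is an event $\mathcal E$ such that*
$$\mathbb P(\mathcal E)\ge\exp\Big(-\sum_{t\le t_0}\frac{M_t\iota_t}N\Big)-o(1),\qquad \mathbb P(\mathcal E\cap\{H_t=h^*\})\le e^{-B}\quad\text{for all }t\le t_1 .$$
*The $o(1)$ term depends only on $N$ and vanishes as $N\to\infty$.*

The proof of Lemma 5 uses two technical results. Bounds of the type given in the first are known (Audibert & Bubeck, 2010), and we prove it only for completeness.

**Lemma 7.** *There is an algorithm BANDIT for $K$ arms and $n$ rounds whose realized regret $R$ to any fixed arm, on any fixed losses in $[0,1]$, satisfies $\mathbb E\exp\big(R/(3\sqrt{nK})\big)\le7$. In particular, $\mathbb ER^+\le21\sqrt{nK}$.*

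For the second, let $\mathcal F$ be the $\sigma$-field generated by the pilot and the partition into groups. *Uncapped scouting* means step 2 of the algorithm with as many lanes as needed. It agrees with actual scouting until the group overflows.

**Lemma 8.** *Fix an expert $h^*$ and let $g^*$ be its group.*

*(a) Under uncapped scouting, for $0\le i\le J$,*
$$\mathbb P(S_i(h^*)\le\delta\mid\mathcal F)\le\exp\Big(2\delta-\sum_{l\le i}\Big(f_l\min\{\beta_l-y_l(h^*),d\}-\frac{\kappa_lf_l^2}{2J}\Big)\Big).$$

*(b) The expected final size of the shortlist of $g^*$ is $O(J^{-5}D)$.*

*(c) Group $g^*$ overflows with probability $O(J^{-3/2})$.*

### 3.1. Proof of Theorem 1

With a constant budget, every $\kappa_j$ equals $\kappa=1-2\lambda+5\delta$. For $1\le j\le J+1$ let
$$w_j=\min\left\{1,\sqrt{\frac{1+5\delta-(j-1)/J}{\kappa}}\right\},\qquad\text{and take}\qquad a_{i,j}=\frac1{w_j},\qquad f_j=\frac1{\kappa w_j}.$$
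The sequence $w_j$ is non-increasing, $w_1=1$, and the rates lie in $[1/A,A]$. With this choice, the search in (i) and the selection in (ii) are driven by the same statistic,
$$z_j=\kappa Z_j=\sum_{l\le j}\Big(\frac{x_l}{w_l}-\frac1{2Jw_l^2}\Big).$$
Its increments are at most $\delta$. Define
$$\bar z_j=\max_{0\le l\le j}z_l,\qquad \theta=\lambda+6\delta,\qquad \phi(z)=e^{-(z-\theta)^+/\kappa}.$$

We first show that
$$\mathbb P(\sigma\ge j\mid\mathcal G)\le\phi(\bar z_j)+\mathbb P(\mathcal B\mid\mathcal G). \tag{3}$$
This is trivial if $\bar z_j\le\theta$. Otherwise let $j'\le j-1$ be the first index attaining $\bar z_{j-1}$, so that $z_{j'}\ge\bar z_j-\delta>\lambda+\delta$. Let $i$ be the first index with $z_i\ge z_{j'}-\lambda-\delta$. Both indices are $\mathcal G$-measurable, $1\le i\le j'$, and
$$z_{j'}-z_{i-1}>\lambda+\delta,\qquad z_{i-1}\ge\bar z_j-\lambda-3\delta .$$
If $\tau\le i-1$ and $\mathcal B$ does not occur, the first inequality gives $\sigma\le j'<j$. By Lemma 5(i), the second inequality, and $\kappa\le3/2$,
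$$\mathbb P(\tau>i-1\mid\mathcal G)\le e^{-(z_{i-1}-3\delta)/\kappa}\le\phi(\bar z_j).$$
This proves (3).

Next, $x_j=w_j(z_j-z_{j-1})+\frac1{2Jw_j}$. Define
$$\bar x_j=w_j(\bar z_j-\bar z_{j-1})+\frac1{2Jw_j}\in[0,1].$$
For every $s$,
$$\sum_{j\le s}w_j(z_j-z_{j-1})=w_sz_s+\sum_{j<s}(w_j-w_{j+1})z_j .$$
All coefficients on the right are non-negative, so $\sum_{j\le s}x_j\le\sum_{j\le s}\bar x_j$. Lemma 5(ii) and (3) now give
$$\frac{R_T}u\le\mathbb E\sum_{j=1}^J\bar x_j\phi(\bar z_j)+J\,\mathbb P(\mathcal B)+\mathbb E\Delta. \tag{4}$$

We bound the sum pathwise. Let $F(z)=\int_z^\infty\phi$. Then $F(0)=\theta+\kappa$ and $F\ge\kappa\phi$. Since $\phi$ is non-increasing,
$$(\bar z_j-\bar z_{j-1})\phi(\bar z_j)\le F(\bar z_{j-1})-F(\bar z_j).$$
Summing by parts and dropping the term $-w_{J+1}F(\bar z_J)$, we obtain
$$\sum_{j=1}^J\bar x_j\phi(\bar z_j)\le\theta+\kappa+\sum_{j=1}^J\phi(\bar z_j)\Big[\frac1{2Jw_j}-\kappa(w_j-w_{j+1})\Big].$$

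If $j-1\ge2\lambda J$, then $\frac1{\kappa J}=w_j^2-w_{j+1}^2\le2w_j(w_j-w_{j+1})$, so the bracket is non-positive. For each of the at most $2\lambda J+1$ other indices, $w_j=1$ and the bracket is at most $\frac1{2J}$. The right side is therefore at most
$$\theta+\kappa+\lambda+\frac1{2J}=1+11\delta+\frac1{2J}.$$
By (4), $R_T/u\le1+11\delta+O(J^{-1/2})$. Taking $\delta$ small and then $J$ large completes the proof. $\square$

### 3.2. Proof of Theorem 2

Consider any sequence of games and strategies with $N\to\infty$ and $T/D\to\infty$. It suffices to show that $\liminf\,(\sup R_T)/u\ge1$. Passing to a subsequence, assume $N/(MD)\to\kappa\in[0,1]$. Then $L/D\to(1-\kappa)/2$.

Fix $\delta\in(0,1)$ and let $a(s)=\max\{1,\sqrt{\kappa/(1-s)}\}$. Use the gaps $\gamma_t=\frac uTa(t/T)$ for $t\le(1-\delta)T$, and $\gamma_t=0$ afterwards. They tend to zero uniformly, so $\iota_t=(2+o(1))\gamma_t^2$. Comparing the player with $h^*$ gives
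$$\sup R_T\ge\sum_t\gamma_t\,\mathbb P(H_t\ne h^*). \tag{5}$$

Let $I_t=\iota_1+\dots+\iota_t$. Apply Lemma 6 with $t_1=t$ and the least $t_0$ for which $I_t-I_{t_0}\le L-3B$. Every $\iota_s$ is at most one, so $I_{t_0}\le(I_t-L+3B+1)^+$. Hence
$$\mathbb P(H_t\ne h^*)\ge\exp\Big(-\frac MN(I_t-L+3B+1)^+\Big)-o(1).$$

Take $t=\lceil sT\rceil$ with $0<s<1-\delta$. Then $I_t/D\to\frac12\int_0^sa^2$ and $B/D\to0$. There are two cases.

- If $s<1-\kappa$, then $I_t/D\to s/2<(1-\kappa)/2$. The exponent is eventually zero, and $a(s)=1$.
- If $s>1-\kappa$, then $\kappa>0$ and $I_t/D\to\frac{1-\kappa}2+\kappa\ln a(s)$. The exponent tends to $-\ln a(s)$.

In both cases $\liminf\mathbb P(H_t\ne h^*)\ge1/a(s)$. Fatou's lemma applied to (5) yields
$$\liminf\frac{\sup R_T}u\ge\int_0^{1-\delta}a(s)\cdot\frac1{a(s)}\,ds=1-\delta .$$
Since $\delta$ is arbitrary, the theorem follows. $\square$

### 3.3. Proof of Theorem 3

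Let $c=\ln(1/\alpha)$. Let $v$ be the piecewise linear function on $[0,1]$ with $v(j/J)=\frac1J\sum_{l\le j}\kappa_l$. Because the budgets are non-decreasing, $v$ is concave. Comparing each epoch with the preceding one also gives
$$v(s)\le\frac1{DT}\sum_{t\le sT}\frac N{M_t}+5\delta+\frac1J. \tag{6}$$
Define
$$\Psi(f,s)=\frac{c+4\delta}f+\frac{f\,v(s)}2+\sqrt{2(\lambda+2\delta)(1+\delta-s)} .$$
Let $f$ minimize $\max_{s\in[0,1]}\Psi(f,s)$ over $[\delta,1/\delta]$, and call the minimum $\Psi^*$. Take
$$f_j=f,\qquad a_{i,j}=\sqrt{\frac{2(\lambda+2\delta)}{1+\delta-(i-1)/J}} .$$
These rates lie in $[1/A,A]$.

The function $\Psi$ is continuous, convex in $f$ and concave in $s$. By the minimax theorem, $\Psi^*=\max_s\min_f\Psi(f,s)$. For $b,b'\ge0$, the minimum of $b/f+fb'/2$ over $[\delta,1/\delta]$ is at most $\sqrt{2bb'}+\delta(b+b')$. Together with (6) and $J\ge1/\delta$, this gives
$$\Psi^*\le V_\alpha/u+C_\alpha\sqrt\delta, \tag{7}$$
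where $C_\alpha$ depends only on $\alpha$.

Write $X_j=\sum_{l\le j}x_l$, so that $Z_j=fX_j-f^2v(j/J)/2$. Let $i^*$ be the first index with $Z_{i^*}>c+3\delta$, or $J$ if there is none. The increments of $Z$ are at most $\delta$, so
$$X_j\le\frac{c+4\delta}f+\frac{f\,v(j/J)}2\qquad\text{for } j\le i^*. \tag{8}$$
By Lemma 5(i), the event $\{i^*<J,\ \tau>i^*\}$ has probability at most $\alpha e^{-\delta}$. For large $J$, its union with $\mathcal B$ and $\{\Delta>\delta\}$ has probability at most $\alpha$. We argue outside this union.

If $\sigma\le i^*$, then $X_\sigma\le\Psi^*$ by (8). Otherwise $\tau\le i^*$. Put $i=i^*+1$ and $a=a_{i,i}$. Inequality (2) fails for the pair $(i,\sigma-1)$, and the next summand is at most $\delta$. Therefore
$$X_\sigma-X_{i^*}\le\frac{\lambda+2\delta}a+\frac a2\Big(1-\frac{i^*}J\Big)\le\sqrt{2(\lambda+2\delta)(1+\delta-i^*/J)} .$$
Adding (8) gives $X_\sigma\le\Psi(f,i^*/J)\le\Psi^*$.

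In both cases Lemma 5(ii) gives $\hat R_T/u\le\Psi^*+\delta$. The theorem follows from (7) for small $\delta$. $\square$

### 3.4. Proof of Theorem 4

Let $t_0$ attain the maximum in $V_\alpha$. Put $W=\sum_{t\le t_0}N/M_t$ and $c=\ln(1/\alpha)$. Fix a small $\delta>0$ and use the gaps
$$\gamma_t=(1-\delta)\frac N{M_t}\sqrt{\frac c{2(W+\delta DT)}}\quad(t\le t_0),\qquad \gamma_t=(1-\delta)\sqrt{\frac L{2(T-t_0+\delta T)}}\quad(t>t_0).$$
For fixed $\alpha$ and $\delta$ they are uniformly $O(\sqrt{D/T})$. The inequality $x/\sqrt{x+y}\ge\sqrt x-\sqrt y$ shows that
$$\sum_t\gamma_t\ge V_\alpha-C'_\alpha\sqrt\delta\,u,$$
where $C'_\alpha$ depends only on $\alpha$. For large $N$ and $T/D$,
$$\sum_{t\le t_0}\frac{M_t\iota_t}N\le(1-\delta)c,\qquad\sum_{t>t_0}\iota_t\le(1-\delta)L\le L-3B .$$
Lemma 6 with $t_1=T$ then provides an event $\mathcal E$ with
$$\mathbb P(\mathcal E)\ge\alpha^{1-\delta}-o(1),\qquad \mathbb E\Big[\mathbb 1_{\mathcal E}\sum_t\gamma_t\mathbb 1\{H_t=h^*\}\Big]=o(u).$$

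The regret to $h^*$ equals $\sum_t\gamma_t\mathbb 1\{H_t\ne h^*\}$ plus a martingale whose variance is at most $T=o(u^2)$. By the inequalities of Markov and Chebyshev,
$$\mathbb P\Big(\hat R_T>\sum_t\gamma_t-\delta u\Big)\ge\alpha^{1-\delta}-o(1)>\alpha .$$
The left side is an average over loss sequences, so the probability exceeds $\alpha$ for some fixed sequence. Taking $\delta$ small completes the proof. $\square$

## 4. Discussion

We found the asymptotic minimax regret of prediction with limited advice for all large budgets, up to and including full information. We also found its minimax quantiles, allowing the budget to grow with time.

The upper bounds are asymptotic. The thresholds $C$ produced by the proofs are very large, and the algorithm needs the horizon and the budgets in advance. The bound of Seldin et al. has neither limitation. Their lower bound also covers players who spread a total of $MT$ queries freely over time, whereas ours concern per-round budgets.

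We have not determined the leading constant for bounded $M$, for an unknown horizon, or for the expected regret under time-dependent budgets. The leading constant in their game with paid observations is another natural question.

## A. Proof of Lemma 5

A round of epoch $j$ uses at most $p+\delta M+G(m_j+1)$ queries. This is at most $M_{(j)}$, because $p\le\delta M$ and $m_j+1\le(m+1)M_{(j)}/M$. Every adviser proposes a distribution over queried experts, so $H_t\in\mathcal O_t$. The loss of an adviser means its average loss under that distribution.

We use the standard pathwise inequality for Hedge (Cesa-Bianchi & Lugosi, 2006, proof of Theorem 2.2). Started from a distribution $\pi$ and run for $n$ rounds on losses in $[0,1]$ with totals $L(g)$, Hedge has total loss at most
$$-\frac1\eta\ln\sum_g\pi(g)e^{-\eta L(g)}+\frac{\eta n}8. \tag{9}$$
In particular, tuned Hedge on $K$ options has regret at most $\sqrt{n\ln K/2}$.

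**First step: definitions.** Fix a best expert $h^*$, let $g^*$ be its group, and write $y_j^*=y_j(h^*)$. Let $\mathcal G$ be generated by $\mathcal F$ and the random bits of all groups other than $g^*$. Let $Y_j(g)$ be the epoch loss of champion $g$. For $g\ne g^*$ it is $\mathcal G$-measurable. Define
$$W_{i,j}=\sum_{g\ne g^*}\exp\Big(-D\sum_{l=i}^ja_{i,l}Y_l(g)\Big),\qquad b_{i,j}=\frac1{a_{i,j}D}\ln\frac{W_{i,j-1}}{W_{i,j}}+\frac{a_{i,j}}{2J},$$
$$x_j=\min\Big\{d,\ \ \beta_j-y_j^*,\ \ \min_{i\le j}b_{i,j}-y_j^*\Big\}.$$
All of these are $\mathcal G$-measurable.

Let $\tau$ be the first epoch $j$ with $S_j(h^*)>\delta$ under uncapped scouting. Given $\mathcal F$, scouting in $g^*$ is independent of $\mathcal G$. Since $x_l\le\min\{\beta_l-y_l^*,d\}$, Lemma 8(a) proves (i).

**Second step: error terms.** Let $e_j=(Y_j(g^*)-y_j^*)^+$ if $h^*$ is on the shortlist during epoch $j$, and $e_j=0$ otherwise. Apply Lemma 7 conditionally on the shortlist, and then Jensen's inequality and Lemma 8(b). This gives
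$$\mathbb Ee_j=O\big(\sqrt{nJ^{-5}D}/u\big)=O(J^{-3}).$$
Let $\mathcal B$ be the event that $g^*$ overflows or that $A\sum_je_j>\delta$. By Lemma 8(c) and Markov's inequality, $\mathbb P(\mathcal B)=O(J^{-3/2})$.

Let $s_j$ be the epoch loss of the safety net minus $y_j^*$. Then $s_j\le R/u+J^{-1/2}$, where $R$ is the regret to $h^*$ of BANDIT in the block containing $h^*$. That block has size $K\le3D/\delta$, so $3\sqrt{nK}/u=O(J^{-1/2})$. Since $d=J^{-1/3}$, Lemma 7 gives
$$\mathbb E(s_j-d)^+\le e^{-\Omega(J^{1/6})}.$$

**Third step: a bound valid in every epoch.** Consider selector $i$ in epoch $j$. Its rate $\eta=a_{i,j}D/u$ satisfies $\eta n/(8u)=a_{i,j}/(2J)$.

- If $g^*$ is its leader, then by (9) the selector conditioned on avoiding its leader has epoch loss at most $b_{i,j}$.
- Otherwise $g^*$ has normalized weight at most $1/2$ at the start of the epoch. By (9), the selector itself has epoch loss at most $b_{i,j}+\ln2/(a_{i,j}D)$.

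The pilot experts and the safety net are also advisers. Hence in every epoch some adviser has epoch loss at most
$$y_j^*+x_j+(s_j-d)^++A/D. \tag{10}$$

**Fourth step: epochs after $\sigma$.** Suppose that $\sigma<J$. Then $\mathcal B$ does not occur, and (2) holds with $j=\sigma$ for some $i>\tau$. There is no overflow, so $h^*$ is on the shortlist in all epochs from $i$ onwards.

At the start of epoch $\sigma+1$, the logarithm of the odds of $g^*$ in selector $i$ is
$$-D\sum_{l=i}^\sigma a_{i,l}Y_l(g^*)-\ln W_{i,\sigma}=-\ln(G-1)+D\sum_{l=i}^\sigma a_{i,l}\Big(b_{i,l}-Y_l(g^*)-\frac{a_{i,l}}{2J}\Big).$$
We have $b_{i,l}-Y_l(g^*)\ge x_l-e_l$, $\sum_la_{i,l}e_l\le\delta$, and $\ln(G-1)\le D\lambda$. By (2), the displayed quantity is positive. Thus $g^*$ is a leader in epoch $\sigma+1$, and its champion is an adviser from then on. In each epoch $j>\sigma$, some adviser therefore has epoch loss at most $y_j^*+e_j$.

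**Fifth step: the master.** There are at most $p+1+2J+J^2\le2p$ advisers. Summed over epochs and divided by $u$, the master's regret to the best adviser of each epoch is at most $\sqrt{2J\ln(2p)/D}$.

Let $U$ be the player's realized total loss minus the total loss of the master's distributions. It is a sum of martingale differences, and $\mathbb EU^2\le T/4$. Hence $\mathbb E|U|/u\le D^{-1/2}$.

Using (10) for $j\le\sigma$ and the fourth step for $j>\sigma$, we obtain (ii) with
$$\Delta=\sum_j\big(e_j+(s_j-d)^+\big)+\frac{JA}D+\sqrt{\frac{2J\ln(2p)}D}+\frac{|U|}u .$$
For $D$ large enough, $\mathbb E\Delta=O(1/J)$. $\square$

## B. Proof of Lemma 6

Let $\mathbb P_h$ be the law of the game given $h^*=h$. Let $\mathbb P_0$ be the law when all losses are fair coins. The player's history includes its random seed. Let $\Lambda_t(h)$ be the log-likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ for the history through round $t$. Both relative entropies between Bernoulli$(\frac12)$ and Bernoulli$(\frac12-\gamma_t)$ are at most $\iota_t$. We take
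$$\mathcal E=\Big\{\max_{t\le t_1}\Lambda_t(h^*)\le L-B\Big\}.$$

**First step: rounds up to $t_0$.** Let $\mathcal A_h=\{\max_{t\le t_0}\Lambda_t(h)\le B\}$. Under $\mathbb P_0$, the process $e^{\Lambda_t(h)}$ is a martingale with mean one. Ville's inequality gives $\mathbb P_0(\mathcal A_h)\ge1-e^{-B}$.

Let $K_h=\mathrm{KL}(\mathbb P_0\|\mathbb P_h)$ for the history through round $t_0$. By the chain rule,
$$\frac1N\sum_hK_h\le I:=\sum_{t\le t_0}\frac{M_t\iota_t}N .$$
Writing $\mathrm{ent}$ for the binary entropy, data processing gives
$$K_h\ge(1-e^{-B})\ln\frac1{\mathbb P_h(\mathcal A_h)}-\mathrm{ent}(e^{-B}).$$
By Jensen's inequality, uniformly in $I\ge0$,
$$\frac1N\sum_h\mathbb P_h(\mathcal A_h)\ge\exp\Big(-\frac{I+\mathrm{ent}(e^{-B})}{1-e^{-B}}\Big)\ge e^{-I}-o(1).$$

**Second step: rounds from $t_0$ to $t_1$.** Under $\mathbb P_h$, the increment of $\Lambda(h)$ on round $t$ has conditional mean at most $\iota_t$. Its absolute value is at most $4\gamma_t$, so its conditional variance is at most $16\gamma_t^2\le8\iota_t$.

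By Kolmogorov's maximal inequality, the centered partial sums over $(t_0,t_1]$ stay at most $B$, except with probability $8L/B^2=o(1)$. If they do and $\mathcal A_h$ holds, then for all $t\le t_1$,
$$\Lambda_t(h)\le B+(L-3B)+B=L-B .$$
This proves the bound on $\mathbb P(\mathcal E)$.

**Third step: change of measure.** The choice $H_t$ is determined by the history through round $t-1$. For $t\le t_1$,
$$\mathbb P(\mathcal E\cap\{H_t=h^*\})\le\frac1N\sum_h\mathbb P_h\big(H_t=h,\ \Lambda_{t-1}(h)\le L-B\big)\le\frac{e^{L-B}}N\sum_h\mathbb P_0(H_t=h)=e^{-B}.\qquad\square$$

## C. Proof of Lemma 7

Let $\eta=n^{-1/2}$ and $\omega=(nK)^{-1/2}$. BANDIT runs mirror descent on the simplex from the uniform distribution, with regularizer $-2\sum_i\sqrt{q_i}$ and rate $\eta$. It draws $I_t\sim q_t$ and uses the estimates
$$\hat\ell_t^i=\frac{\ell_t^i\,\mathbb 1\{I_t=i\}}{q_{t,i}+\omega}.$$
For non-negative estimates and every arm $h$, the standard mirror descent bound (Bubeck & Cesa-Bianchi, 2012, Chapter 5) reads
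$$\sum_t\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_t^h\big)\le\frac{2\sqrt K}\eta+\eta\sum_{t,i}q_{t,i}^{3/2}(\hat\ell_t^i)^2 .$$
We have $\ell_t^{I_t}=\langle q_t,\hat\ell_t\rangle+\omega\sum_i\hat\ell_t^i$ and $q_{t,i}\hat\ell_t^i\le1$. Hence the regret to $h$ satisfies
$$R\le\frac2\omega+\sum_tU_t+\sum_t(\hat\ell_t^h-\ell_t^h),\qquad\text{where } U_t=\sum_i(\omega+\eta\sqrt{q_{t,i}})\hat\ell_t^i .$$

Here $0\le U_t\le1+\eta/(2\sqrt\omega)\le2/\omega$, and the conditional mean of $U_t$ is at most $2\sqrt{K/n}$. Since $e^x\le1+(e-1)x$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac\omega2\sum_tU_t\Big)\le e^{e-1}.$$
The inequality $\frac x{1+x}\le\ln(1+x)$ gives $e^{\omega\hat\ell_t^h}\le1+\omega\ell_t^h\mathbb 1\{I_t=h\}/q_{t,h}$. Therefore
$$\mathbb E\exp\Big(\omega\sum_t(\hat\ell_t^h-\ell_t^h)\Big)\le1.$$
Hölder's inequality with exponents $3/2$ and $3$ yields $\mathbb Ee^{\omega R/3}\le e^{2e/3}<7$. The last claim of the lemma follows from $x^+\le e^x$. $\square$

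## D. Proof of Lemma 8

We analyze uncapped scouting throughout. This suffices, since the actual shortlist is contained in the uncapped one and the two processes agree until an overflow.

**First step: estimation noise.** For large $J$ and $M$,
$$m\le k\le(1+3\delta)(m-1)\frac NM\le2mD,\qquad m_j\ge(m-1)\frac{M_{(j)}}M .$$
Since $(1+\delta)(1+3\delta)\le1+4.3\delta$, it follows that $r_j\le\rho(\kappa_j-0.7\delta)D+1$. For large $D$ and $T/D$ we then have $r_j(1+r_j/n)\le\rho\kappa_jD$. Also $r_j\le3k/m$, because $m_j\ge m$ and $k\ge m$.

For an active expert, $\hat y_j(h)$ is a sum of $\lceil n/r_j\rceil$ independent terms in $[0,r_j/u]$, and its mean is $y_j(h)$. Its conditional law does not depend on the past or on the lane assignment. By Hoeffding's lemma, $\nu_j=y_j(h)-\hat y_j(h)$ satisfies
$$\mathbb Ee^{s\nu_j}\le\exp\Big(\frac{s^2\rho\kappa_j}{2J}\Big)\qquad\text{for all real } s. \tag{11}$$

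**Second step: the law of one score.** Condition on $\mathcal F$ and fix $h$. Since $\xi_j\le2f_jd$, an inactive expert would have received score zero even if it had been sampled. The scores of $h$ may therefore be realized as $S_j=(S_j'+\xi_j)^+$, with $\xi_1,\dots,\xi_J$ independent of each other and of the exponential variables.

Let $Q_0=0$ and $Q_j=(Q_{j-1}+\xi_j)^+$. We claim that, given $\xi_1,\dots,\xi_J$,
$$S_j'\overset{\text{law}}{=}Q_{j-1}-E,\qquad S_j\overset{\text{law}}{=}(Q_j-E)^+, \tag{12}$$
where $E$ is standard exponential. The second identity holds at $j=0$. For $q\ge0$, memorylessness shows that $q-E$, conditioned to be non-positive, has the law of $-E$. So the second identity at $j-1$ implies the first at $j$. Adding $\xi_j$ and taking the positive part gives the second at $j$.

**Third step: proof of (a).** By (12) and $Q_i\ge\sum_{l\le i}\xi_l$,
$$\mathbb P(S_i\le\delta\mid\mathcal F)\le e^\delta\prod_{l\le i}\mathbb E[e^{-\xi_l}\mid\mathcal F].$$
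Moreover,
$$\min\{\beta_l-\hat y_l,2d\}\ge\min\{\beta_l-y_l,d\}+\min\{\nu_l,d\}.$$
By (11) and the corresponding Chernoff bound,
$$\mathbb Ee^{-f_l\min\{\nu_l,d\}}\le\mathbb Ee^{-f_l\nu_l}+\mathbb P(\nu_l>d)\le e^{A^2\rho/J}+e^{-d^2J/(3\rho)} .$$
A product of at most $J$ such factors is at most $\exp\big(A^2\rho+Je^{-d^2J/(3\rho)}\big)$. This is below $e^\delta$ for large $J$, which proves (a).

**Fourth step: proof of (b).** Call $h$ *ordinary* if $y_j(h)\ge\beta_j$ for every $j$. This property is $\mathcal F$-measurable. For ordinary $h$, (11) gives $\mathbb E[e^{\xi_l/\rho}\mid\mathcal F]\le1$. Since $Q_j=\max_{0\le i\le j}\sum_{i<l\le j}\xi_l$, Ville's inequality applied backwards from epoch $j$ yields
$$\mathbb P(Q_j\ge s\mid\mathcal F)\le e^{-s/\rho}\quad(s\ge0),\qquad \mathbb E[Q_j\mid\mathcal F]\le\rho. \tag{13}$$

Let $\chi$ be the number of members of $g^*$ that are not ordinary. By symmetry, a uniformly random expert strictly beats all $p$ pilot experts in a given epoch with probability at most $1/(p+1)$. Each $h\ne h^*$ lies in $g^*$ with probability at most $k/N$, independently of the pilot. Hence
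$$\mathbb E\chi\le1+Jk/p .$$
By (12) and (13), an ordinary expert's score ever exceeds $\delta$ with probability at most $Je^{-\delta/\rho}$. The expected size of the shortlist is therefore at most
$$2+Jk/p+Jke^{-\delta/\rho}.$$
Since $k\le2mD$, this is $O(J^{-5}D)$ once $D\ge J^5$.

**Fifth step: proof of (c).** Let $n_j$ be the number of active members of $g^*$ in epoch $j$. By (12) and (13), an ordinary expert is active with conditional probability at most $\rho+2Ad$. For large $J$ this is at most $(1+\delta/2)\rho$, so
$$\mathbb E[n_j\mid\mathcal F]\le(1+\delta/2)\rho k+\chi .$$

To bound the variance, reveal the group's randomness in at most $2J$ stages, alternating between exponential draws and sampling. After each stage, the conditional expectation of $n_j$ is a sum over the members $h$ of the group. Each summand lies in $[0,1]$ and depends only on $\mathcal F$ and the current score of $h$, because the law of an expert's next score depends on nothing else.

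In an exponential stage the experts move independently, so the increment of this martingale has conditional variance at most $k$. In a sampling stage the lanes move independently and the inactive experts move deterministically. The conditional variance is then at most the sum of the squared lane occupancies, which is at most $k\max_lr_l\le3k^2/m$. Consequently,
$$\mathrm{Var}(n_j\mid\mathcal F)\le6Jk^2/m .$$

The capacity in epoch $j$ is $m_jr_j\ge(1+\delta)\rho k$. An overflow therefore requires either $\chi>\delta\rho k/4$, or $n_j-\mathbb E[n_j\mid\mathcal F]>\delta\rho k/4$ for some $j$. By the inequalities of Markov and Chebyshev, its probability is at most
$$\frac4{\delta\rho}\Big(\frac1k+\frac Jp\Big)+\frac{96J^2}{\delta^2\rho^2m}=O(J^{-3/2}).\qquad\square$$
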